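# Proxy Causal Learning with a Coarse Treatment Proxy: Embedding Width in Place of Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural mean embeddings represent the outcome bridge of proxy causal learning through a few learned features shared by all treatment values. We show that this architecture has identifying power of its own. When the treatment is continuous, the treatment proxy needs only enough levels to match the width of the embedding, however many values the confounder takes. Suppose the latent outcome regression has rank $d$, with unknown factors, and the proxy has $L$ levels. A bridge of width $D$ returns the correct dose-response for every outcome if $D\le L-d$, and for generic outcomes if $D\le L-1$. Both thresholds are sharp. They rest on a finite-order form of completeness, which we prove for exponential-family treatments with probit, logit or binomial proxies and any bounded scalar confounder. In this regime classical completeness fails and no treatment bridge exists, yet a small projected error still forces a small causal error. The dependence is linear for finite confounders and polynomial for binomial proxies. For a binary logistic proxy and rank one, we determine it up to a constant in the exponent.

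## 1 Introduction and related work

Proxy causal learning (PCL) adjusts for an unobserved confounder $U$ using a treatment proxy $Z$ and an outcome proxy $W$. An outcome bridge $h$ solves $\mathbb E[Y-h(A,W)\mid A,Z]=0$, and its averages are causal responses provided $Z$ is complete for $U$ at each treatment value (Miao et al., 2018; Cui et al., 2024). Completeness requires $Z$ to take at least as many values as $U$. It therefore excludes a yes/no answer or a five-point score as a proxy for a continuous trait.

Completeness can be replaced by the existence of a treatment bridge (Kallus et al., 2021). Error bounds and inference for continuous doses also rely on that bridge (Deaner, 2023; Bozkurt et al., 2026; Ham et al., 2026). For the coarse proxies studied here, it does not exist either.

The neural estimators of Xu et al. (2021) and Bozkurt et al. (2026) do not search over all bridges. They fit
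$$h(a,w)=\theta(a)^\top\phi(w),\qquad \phi(w)\in\mathbb R^D,\tag{1}$$
with one learned feature map for all doses. Those papers use (1) for computation and approximation. We ask what it identifies. *If $Z$ is too coarse to be complete, does a bridge of the form (1) still give the causal effect, and how does the answer depend on $D$?* Each dose supplies only $L$ equations, but the equations from all doses constrain the same $\phi$.

The closest work is that of Caetano and Escanciano (2021). They show that under separability a binary instrument can identify the effect of a continuous regressor, by using variation of the first stage across covariates. The idea of pooling equations in this way is theirs. In our problem the dose plays the role of the covariate, the regressor of interest is latent, and the model is a sum of products with both factors unknown. Newey and Stouli (2019) treat sums of products with discrete instruments when the control variable is observed or estimable and one factor is known. Imbens et al. (2021) use linear bridges in factor models for panels. The counts $2d$ and $d+1$ below parallel uniform and generic low-rank matrix recovery (Eldar et al., 2012; Pimentel-Alarcón et al., 2016). To our knowledge, none of this work identifies a dose-response from a finite proxy of a continuous confounder with unknown bridge features.

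We make three contributions. (i) We give sharp width thresholds for identification under a finite-order form of completeness. (ii) We prove that this condition holds in standard measurement models, for every bounded confounder distribution. This is the main technical result, and it follows from a lower bound on determinants of Laplace transforms. (iii) We convert projected bridge error into causal error without a treatment bridge, and give a lower bound for all estimators.

## 2 Problem setup and target causal functions

We observe $(Y,A,Z,W)$, with $Y$ real and integrable. All variables take values in standard Borel spaces. Covariates are suppressed until the end of Section 3.

**Assumption 2.1 (Proxy model).** We have $Y=Y^{(A)}$, $Y^{(a)}\perp A\mid U$, $Y\perp Z\mid(U,A)$ and $W\perp(A,Z)\mid U$. The laws $\mathbb P_{A,U}$ and $\mathbb P_A\otimes\mathbb P_U$ are mutually absolutely continuous. The proxy $Z$ takes $L<\infty$ values.

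Write $\mu_a(u)=\mathbb E[Y\mid A=a,U=u]$. The population and treatment-conditional responses are
$$f_{\rm ATE}(a)=\mathbb E[\mu_a(U)],\qquad f_{\rm ATT}(a,a')=\mathbb E[\mu_a(U)\mid A=a'].$$

**Assumption 2.2 (Latent rank).** $\mu_a=\theta_0(a)^\top\beta$, where $\theta_0$ is bounded and $\beta_1,\dots,\beta_d\in L^\infty(\mathbb P_U)$ are linearly independent. Both $\theta_0$ and $\beta$ are unknown.

Additive confounding has rank at most two. Among the benchmarks of Bozkurt et al. (2026), the dSprite outcome has rank one and the treatment-conditional outcome has rank two.

A function has *width $D$* if it has the form (1) with $\phi$ bounded. It is a *bridge* if $\mathbb E[h(a,W)\mid A=a,Z]=\mathbb E[Y\mid A=a,Z]$ for almost every $a$. Let
$$\mathcal G=\{\mathbb E[\phi(W)\mid U]:\phi\text{ bounded and scalar}\}.$$
A width-$d$ bridge exists whenever each $\beta_i$ lies in $\mathcal G$.

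For $g\in L^\infty(\mathbb P_U)$, define $K_ag=\mathbb E[g(U)\mid A=a,Z=\cdot\,]$. We call the law of $(A,Z)$ given $U$ the *design*.

**Definition 2.3 (Finite-order completeness).** The design is *$r$-complete* if, for every subspace $F\subset L^\infty(\mathbb P_U)$ with $\dim F\le r$, the map $K_a$ is injective on $F$ for almost every $a$.

The order of the quantifiers matters. Classical bounded completeness asks that, for almost every $a$, $K_a$ be injective on every $F$. Here the null set may depend on $F$. Each $K_a$ may have an infinite-dimensional kernel, provided the kernel moves with $a$. At an atom of $A$ the two notions coincide, so the gain comes from continuous treatments.

## 3 Identification of causal functions

Call a design *continuous* if $A\in[0,1]$, the pair $(A,Z)$ has conditional densities $p_z(a\mid u)$, and each map $a\mapsto p_z(a\mid\cdot)$ is continuous into $L^1(\mathbb P_U)$.

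**Theorem 3.1 (Identification by a narrow bridge).** Let Assumptions 2.1 and 2.2 hold, and let the design be $r$-complete. Suppose that either

1. $D\le r-d$; or
2. $D\le r-1$, the design is continuous, and $\theta_0\in C([0,1];\mathbb R^d)$ lies outside a meagre set determined by $\beta$ and the law of $(U,A,Z)$.

Then every width-$D$ bridge satisfies, almost everywhere,
$$f_{\rm ATE}(a)=\mathbb E[h(a,W)],\qquad f_{\rm ATT}(a,a')=\mathbb E[h(a,W)\mid A=a'].$$

Section 4 shows that $r=L$ is attained in common designs. In that case neither threshold can be raised. Recall that a *treatment bridge* at $a$ is a function with $\mathbb E[\varphi(a,Z)\mid A=a,W]=d\mathbb P_W/d\mathbb P_{W\mid A=a}$.

**Theorem 3.2 (Sharpness).** Let Assumption 2.1 hold, let the design be $L$-complete, and let $\dim\mathcal G>L$.

1. For almost every dose, no treatment bridge exists.
2. If $D\ge L$, every outcome has a width-$D$ bridge with $\mathbb E[h(a,W)]=0$ for all $a$.
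3. Let $d,D\ge1$ with $d+D>L$. Suppose $\mathbb P_{W\mid U=u}\ge c\lambda$ for all $u$, for some $c>0$ and probability measure $\lambda$. Then there are two outcome mechanisms, of ranks at most $d$ and $D$ and with bounded bridges of widths $d$ and $D$, that give the same law of $(Y,A,Z,W)$ but different $f_{\rm ATE}(a)$ at almost every dose.

Under these conditions, $L\ge2d$ is necessary and sufficient for identifying all rank-$d$ models that have a width-$d$ bridge. Part 2 shows that widening the network can destroy identification: from width $L$ on, a perfect fit can report zero whatever the true effect is.

**Covariates and heterogeneous responses.** A bridge $\theta(a,x)^\top\phi(w)$ has width $D$ in each stratum $X=x$. If the hypotheses of Theorem 3.1 hold in almost every stratum, averaging over strata gives $\mathbb E[Y^{(a)}\mid V]=\mathbb E[h(a,X,W)\mid V]$ for any subvector $V$ of $X$.

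## 4 Finite-order completeness of coarse proxies

Call $(k_1,\dots,k_r)$ *admissible* if both of the following hold:

- Each $k_z$ is entire, real on $\mathbb R$, positive on $[-1,1]$, and satisfies $|k_z(s)|\le Ce^{C|s|^2}$.
- Every nontrivial real linear combination has at most $r-1$ real zeros, counted with multiplicity.

**Theorem 4.1 (Exponential-family treatments).** Let $U$ have any distribution on $[-1,1]^q$, and let $Z\in\{1,\dots,r\}^q$. Suppose that, relative to some measure on the treatment space,
$$p(a,z\mid u)=b(a,z)\,\kappa(u)\,e^{\eta(a)^\top u}\prod_{l=1}^q k^{(l)}_{z_l}(u_l),\tag{2}$$
where $b,\kappa>0$, each family $k^{(l)}$ is admissible, and $\eta(A)$ has a Lebesgue density on $\mathbb R^q$. Then the design is $r$-complete.

For a scalar confounder, $r=L$, which is the largest order possible when $U$ takes more than $L$ values. The theorem parallels the exponential-family criterion for classical completeness (Newey and Powell, 2003). Here only the treatment has to vary continuously.

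**Examples.** Take $A=\Xi U+{}$Gaussian noise, with $\Xi$ injective. Let the $Z_l$ be independent of each other and of $A$ given $U$, with $Z_l$ measuring $U_l$. After common factors are absorbed into $\kappa$, each of the following channels is admissible when its slopes are nonzero.

- *Multinomial logit with distinct slopes.* An exponential sum with $r$ terms has at most $r-1$ real zeros.
- *Ordered logit.* Clearing denominators gives polynomials of degree below $r$ in $e^{\gamma u}$.
- *Ordered probit.* The derivative of a linear combination is a Gaussian times an exponential sum with $r-1$ terms, so Rolle's theorem applies.
- *Binomial, with $r-1$ trials and success probability affine in $u$.* The $k_z$ are polynomials of degree below $r$.

For instance, let $U$ be a bounded scalar, $A=U+\varepsilon$ and $Z=\mathbf 1\{U+\varepsilon'>0\}$, with independent Gaussian noises. This single bit, together with $W$, identifies every model with $\mu_a(u)=\theta_0(a)\beta(u)$ and $\beta\in\mathcal G$.

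**Boundedness cannot simply be dropped.** Let $U$ and $\varepsilon$ be standard normal and $Z$ a fair coin, all independent, and set $A=U+Z+\varepsilon$. This design has the form (2) with $k_z(u)=e^{-zu}$. Yet
$$\mathbb E[\cos(4\pi U)\mid A=a,Z]=e^{-4\pi^2}\cos(2\pi a),$$
so no $K_a$ is injective on $\operatorname{span}\{1,\cos4\pi u\}$.

Outside exponential families, the condition is generic for a confounder of any dimension. Andrews (2017) gives a genericity result for classical completeness.

**Theorem 4.2 (Generic designs).** Fix $\mathbb P_U$ with $\dim L^\infty(\mathbb P_U)\ge L$. In the closed subset of $C([0,1];L^1(\mathbb P_U)^L)$ formed by the continuous designs, the $L$-complete designs contain a dense $G_\delta$.

## 5 Projected-error analysis

For $h$ as in (1), define
$$\mathcal R(h)^2=\mathbb E\big[\mathbb E\{h(A,W)-Y\mid A,Z\}^2\big],$$
$$\mathcal E(h)^2=\iint\big\{\mathbb E[h(a,W)\mid A=a']-f_{\rm ATT}(a,a')\big\}^2\,d\mathbb P_A(a)\,d\mathbb P_A(a').$$
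By Jensen's inequality, $\mathcal E(h)$ also bounds the $L^2(\mathbb P_A)$ error for $f_{\rm ATE}$. Let $\mathcal H_{D,B}$ be the width-$D$ functions with $|\theta|\le B$ and $|\phi|\le B$. Set
$$\omega(\epsilon)=\sup\{\mathcal E(h):h\in\mathcal H_{D,B},\ \mathcal R(h)\le\epsilon\},\qquad \sup\emptyset=0.$$

**Theorem 5.1 (Consistency without a treatment bridge).** In either case of Theorem 3.1, $\omega(\epsilon)\to0$ as $\epsilon\to0$.

Bozkurt et al. (2026, Appendix H) bound $\mathcal R(\hat h)$ for their OutcomeNet over bounded heads and features. That step uses neither completeness nor a treatment bridge. Theorem 5.1 turns their bound into a causal guarantee at fixed width, up to the final averaging and regression errors. It also covers their doubly robust functional with any bounded $\varphi$, because the correction $\mathbb E[\varphi(a,Z)\{Y-h(a,W)\}\mid A=a]$ has norm at most $\|\varphi\|_\infty\mathcal R(h)$.

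For rates, let $|\cdot|_a$ be the norm of $L^2(\mathbb P_{Z\mid A=a})$, and put
$$\sigma(a)=\min_{|v|=1}|K_a(v^\top\beta)|_a.$$
This measures the relevance of $Z$ for the true factors only. It is bounded below, for example, when $d=1$ and $\beta\ge c>0$.

**Theorem 5.2 (Rates).** Let Assumptions 2.1 and 2.2 hold with $D=d$, and let the design be $2d$-complete. Suppose that $\mathbb E[\theta_0(A)\theta_0(A)^\top]$ is nonsingular and that $\mathbb P\{\sigma(A)\le x\}\le Cx^\alpha$ for some $\alpha>0$. The following hold for all small $\epsilon$.

1. If $U$ takes finitely many values and $\sigma$ is bounded away from zero, then $\omega(\epsilon)\le C\epsilon$.
2. If (2) holds with $q=1$, $r\ge2d$ and $\eta(A)$ sub-Gaussian, then
$$\omega(\epsilon)\le\epsilon^{\,c/(\log\log(1/\epsilon))^d}.$$
3. If, in part 2, the $k_z$ are polynomials of degree below $r$, then $\omega(\epsilon)\le\epsilon^c$.

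Part 1 gives the linear dependence otherwise obtained from a treatment bridge (Deaner, 2023), with $2d$ proxy levels for any finite number of confounder states. In part 2, a projected error that is polynomial in $n$ gives causal error $n^{-c/(\log\log n)^d}$. For $d=1$, no estimator improves on this form.

**Theorem 5.3 (Lower bound).** Let $U$ be uniform on $[-1,1]$, let $A=U+\mathcal N(0,1)$, and let $Z\in\{0,1\}$ with $\mathbb P(Z=1\mid U)=e^U/(1+e^U)$. Let $W$ equal $U$ or an independent copy of $U$, each with probability $1/2$. All noises are independent.

There are rank-one models $P_0$ and $P_n$, with bridges in $\mathcal H_{1,2}$ and uniformly Lipschitz heads, such that for large $n$ every estimator based on $n$ observations satisfies
$$\max_{P\in\{P_0,P_n\}}P\Big(\|\hat f-f_{\rm ATE}\|_{L^2(\mathbb P_A)}\ge n^{-C/\log\log n}\Big)\ge\frac14.$$
Moreover, $P_0$ satisfies the hypotheses of Theorem 5.2(2). Under $P_0$, with $B\ge2$, we have $\omega(\epsilon)\ge\epsilon^{\,C/\log\log(1/\epsilon)}$ for small $\epsilon$.

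## 6 Conclusion

Sharing proxy features across a continuous treatment is an identifying restriction. With it, a treatment proxy with finitely many levels can correct for a continuous confounder, and existing neural estimators remain consistent once their projected error vanishes. The number of proxy levels limits how wide the embedding may be.

**Limitations and future work.** The rank assumption concerns a latent regression and cannot be verified in general. The outcome proxy must still be rich enough for a bridge to exist. The rates require $D=d$ and have model-dependent constants, and we do not know whether the power $d$ in Theorem 5.2(2) is needed when $d\ge2$. We do not analyze the training algorithm, and we report no experiments.

## Appendix A. Identification by bridges of finite width

For $h$ as in (1), write $g=\mathbb E[\phi(W)\mid U]$ and $\Delta_a=\theta(a)^\top g-\mu_a$. The proxy independences give
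$$\mathbb E[h(a,W)-Y\mid A=a,Z]=K_a\Delta_a,$$
$$\mathbb E[h(a,W)\mid A=a']-f_{\rm ATT}(a,a')=\mathbb E[\Delta_a(U)\mid A=a'].\tag{3}$$

**Proof of Theorem 3.1.** We show that both cases imply the following property.

**(P)** If $\dim F\le D$ and $K_a\mu_a\in K_aF$ for almost every $a$, then $K_a$ is injective on $F+\operatorname{span}\beta$ for almost every $a$.

For a bridge, (P) with $F=\operatorname{span}g$ gives $\Delta_a=0$, and (3) proves the theorem. In case 1, (P) is immediate from $d+D\le r$.

In case 2, let $m_a(g)=\big(\int g\,p_z(a\mid\cdot)\,d\mathbb P_U\big)_z\in\mathbb R^L$. Up to positive row factors, this is $K_ag$. Take $g_1,\dots,g_j$ bounded by one, with $0\le j<r$, and a set $I$ of $j+1$ rows. Define $\mathsf n:[0,1]\to\mathbb R^d$ by
$$\mathsf n_i(a)=\det[m_a(\beta_i),m_a(g_1),\dots,m_a(g_j)]_I.$$
These functions are bounded and equicontinuous, so their closure $\mathcal N$ is compact. Hence the sets
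$$\mathcal B_l=\{\theta_0:\ \mathsf n^\top\theta_0\equiv0\text{ for some }\mathsf n\in\mathcal N\text{ with }\|\mathsf n\|_\infty\ge1/l\}$$
are closed.

They also have empty interior. Let $\xi$ be a continuous periodic function whose values include $0$ and the standard basis vectors of $\mathbb R^d$. Suppose $\theta_0+\varepsilon\xi(N\,\cdot)\in\mathcal B_l$ for all $N$. A uniform limit $\mathsf n$ of the corresponding witnesses satisfies $\mathsf n(a)^\top(\theta_0(a)+\varepsilon v)=0$ for every $a$ and each of those values $v$. Thus $\mathsf n=0$, a contradiction.

Now let $\theta_0\notin\bigcup_l\mathcal B_l$, and let $F$ be as in (P), with basis $g_1,\dots,g_j$. For each $I$ we have $\mathsf n^\top\theta_0=0$ almost everywhere, hence everywhere, so $\mathsf n\equiv0$. If some $\beta_i$ lay outside $F$, injectivity on $F+\mathbb R\beta_i$ would make one of these minors nonzero. So $\operatorname{span}\beta\subset F$, and (P) follows from $r$-completeness. ∎

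**Proof of Theorem 3.2.** Choose bounded $\phi_1,\dots,\phi_L$ with mean zero such that the $g_i=\mathbb E[\phi_i(W)\mid U]$ are linearly independent. For almost every $a$, all $L$ levels have positive probability and $M(a)=[K_ag_1,\dots,K_ag_L]$ is invertible.

*Part 1.* A treatment bridge would satisfy
$$\sum_z\mathbb P(z\mid a)\,\varphi(a,z)\,M(a)_{z,\cdot}=\mathbb E[\phi(W)]^\top=0.$$
Hence $\varphi(a,\cdot)=0$, which contradicts $\mathbb E[\varphi(a,Z)\mid A=a]=1$.

*Part 2.* Take these features and $\theta(a)=M(a)^{-1}\big(\mathbb E[Y\mid A=a,Z=z]\big)_z$.

*Part 3.* Put $\gamma(a)=M(a)^{-1}\mathbf 1$ and
$$\delta_a=\tau\,\frac{1-\gamma(a)^\top g}{1+|\gamma(a)|}.$$
Then $K_a\delta_a=0$ and $\mathbb E[\delta_a(U)]>0$. Split the $L+1$ terms of $\delta_a$ into groups of at most $d$ and $D$ terms, so that $\delta_a=\mu_a-\mu_a'$. Both regressions have bounded bridges of the required widths.

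Let $\varrho(u,\cdot)=d\lambda/d\mathbb P_{W\mid U=u}\le1/c$. For small $\tau>0$, generate $Y^{(a)}\in\{-1,1\}$ from $(U,W)$ and independent noise, with
$$\mathbb E[Y^{(a)}\mid U,W]=\mu_a(U)\,\varrho(U,W).\tag{4}$$
Do the same with $\mu'$. Both mechanisms satisfy Assumption 2.1 and have the stated latent regressions. For bounded $\psi$,
$$\mathbb E[Y\psi(W)\mid A=a,Z]=K_a\mu_a\cdot\int\psi\,d\lambda.\tag{5}$$
Since $K_a\mu_a=K_a\mu_a'$ and $Y$ is binary, the two observed laws agree. The population responses differ by $\mathbb E[\delta_a(U)]$. ∎

## Appendix B. A determinant bound for Laplace transforms

We use three classical results.

**(F1) Minimum modulus** (Levin, 1980, Chapter I, Theorem 11). Let $f$ be holomorphic on $|\zeta|\le2eR$ with $f(0)=1$, and let $0<\varepsilon<1$. On $|\zeta|\le R$, outside discs whose radii sum to at most $4\varepsilon R$, we have $\log|f|\ge-C_\varepsilon\log\max_{|\zeta|\le2eR}|f|$.

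**(F2) Compactness** (Hörmander, 1994, Theorems 3.2.12–3.2.13). Consider subharmonic functions on a planar domain that are locally uniformly bounded above. Either they tend to $-\infty$ locally uniformly, or a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function. Convergence in $L^1_{\rm loc}$ implies convergence of the gradients in $L^1_{\rm loc}$.

**(F3) Growth in a half-plane** (Ahlfors and Heins, 1949). Let $v\not\equiv-\infty$ be subharmonic on $\operatorname{Re}s>0$, with $v(s)\le C\operatorname{Re}s$. Put $\alpha=\sup v(s)/\operatorname{Re}s$. Then $v(\lambda s)/\lambda\to\alpha\operatorname{Re}s$ as $\lambda\to\infty$, for almost every $s$. By (F2), the convergence also holds in $L^1_{\rm loc}$.

**Lemma B.1.** For each admissible family $(k_1,\dots,k_r)$ there is a constant $C_*$ with the following property. Let $j\le r$ and $\Lambda\ge1$. Let $\nu_1,\dots,\nu_j$ be signed measures on $[-1,1]$ with total variation at most one, and put
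$$G_i(t)=\int e^{tu}\,d\nu_i(u),\qquad M(t)_{zi}=\int k_z(u)e^{tu}\,d\nu_i(u),\qquad t\in\mathbb C.$$
Suppose that
$$\max_{|t|\le1}|v^\top G(t)|\ge e^{-\Lambda}|v|\quad\text{for all }v\in\mathbb R^j.\tag{6}$$
Then some $j\times j$ minor $J$ of $M$ satisfies $\max_{|t|\le R}|J(t)|\ge e^{-C_*\Lambda}$, with $R=C_*\Lambda$. If the $k_z$ are polynomials of degree below $r$, one can take $R=2$.

**Proof.** Note that $|G_i^{(m)}(t)|\le e^{|\operatorname{Re}t|}$ for every $m$. Since $G(\bar t)=\overline{G(t)}$, (6) extends to complex $v$ at the cost of a factor $\sqrt2$. Let $H_0=1$, and let $H_i$ be the Wronskian of $G_1,\dots,G_i$.

*Step 1: the Wronskians are not small.* We show by induction on $i$ that
$$\max_{|t|\le2}|H_i(t)|\ge e^{-C\Lambda}.\tag{7}$$
The case $i=1$ is (6). For $i\ge2$, apply (F1) to $H_{i-1}$, centred at a point where (7) holds. This gives a circle $|t|=\rho\in[1,2]$ on which $|H_{i-1}|\ge e^{-C\Lambda}$.

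Near that circle, define $c_1(t),\dots,c_{i-1}(t)$ by
$$\sum_{l<i}c_l\,G_l^{(m)}=G_i^{(m)},\qquad 0\le m\le i-2.$$
Differentiation shows that $\sum_lc_l'G_l^{(m)}$ equals $0$ for $m<i-2$, and equals $H_i/H_{i-1}$ for $m=i-2$. By Cramer's rule, $|c'|\le C|H_i|/|H_{i-1}|^2$.

Fix $t_0$ on the circle. Then
$$G_i(t)-\sum_lc_l(t_0)G_l(t)=\sum_l\{c_l(t)-c_l(t_0)\}G_l(t)$$
is bounded on the circle by $e^{C\Lambda}\max_{|t|\le2}|H_i|$. The maximum principle and (6) now give (7).

If the $k_z$ are polynomials of degree below $r$, they span all such polynomials. By the Cauchy–Binet formula, $H_j$ is then a fixed linear combination of the minors of $M$. This proves the last assertion.

*Step 2: a large disc without zeros.* Suppose the general assertion fails for $C_*=n^2$, for every $n$. This gives a sequence of examples with parameters $\Lambda_n$, and we may take $j$ fixed. We suppress the dependence of $G$, $H$ and $M$ on $n$. With $S_n=n\Lambda_n$, every minor is below $e^{-nS_n}$ on $|t|\le nS_n$.

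The subharmonic functions $S_n^{-1}\log|H_i(S_ns)|$ are at most $r|\operatorname{Re}s|+o(1)$. By (7), their maxima on $|s|\le1$ are bounded below. By (F2), along a subsequence they converge to subharmonic limits bounded by $r|\operatorname{Re}s|$.

Apply (F3) to these limits and take a diagonal sequence. We obtain real numbers $\alpha_i$ and radii $R_n\to\infty$, with $R_n=o(nS_n)$, such that
$$R_n^{-1}\log|H_i(R_ns)|\to\alpha_i\operatorname{Re}s\quad\text{in }L^1(|s-3|<2).$$
Let $\Omega_n=\{|t-3R_n|\le R_n\}$. The functions, their gradients and their Laplacians give three facts, in that order:

- The mean of $\big|\log|H_i|\big|$ over $\Omega_n$ is $O(R_n)$.
- The mean of $|H_i'/H_i-\alpha_i|$ over $\Omega_n$ is $o(1)$.
- $H_i$ has $o(R_n)$ zeros in $\Omega_n$.

Choose $\rho_n=o(R_n)$ with $\rho_n/\sqrt{R_n}\to\infty$ so slowly that the number of zeros is $o(R_n^2/\rho_n^2)$. Pack a fixed fraction of $\Omega_n$ with disjoint discs of radius $2\rho_n$. All but a vanishing fraction of these discs contain no zero of any $H_i$. By Markov's inequality, one such disc also satisfies the first two bounds for its own means. Let $t_n$ be its centre. The mean value property gives
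$$|H_j(t_n)|\ge e^{-CR_n},\qquad \sup_{|\zeta|\le\rho_n}\Big|\frac{H_i'}{H_i}(t_n+\zeta)-\alpha_i\Big|\to0.\tag{8}$$

*Step 3: a limiting differential equation.* Put $\ell_i=H_i'/H_i-H_{i-1}'/H_{i-1}$. On this disc, $G_1,\dots,G_j$ span the solutions of
$$(\partial-\ell_j)\cdots(\partial-\ell_1)y=0.$$
This is the classical Frobenius factorization (see Pólya, 1922).

Let $\xi_i=\alpha_i-\alpha_{i-1}\in\mathbb R$, with $\alpha_0=0$. By (8) and Cauchy's estimates, the coefficients of the equation converge to those of $\prod_i(\partial-\xi_i)$, uniformly on $|t-t_n|\le\rho_n/2$.

For $0\le l<j$, let $E_{l,n}(\zeta)$ be the linear combination of the $G_i(t_n+\zeta)$ with $E_{l,n}^{(m)}(0)=\mathbf 1\{m=l\}$ for $m<j$. Grönwall's inequality gives $|E_{l,n}(\zeta)|\le e^{C|\zeta|}$ on $|\zeta|\le\rho_n/2$. Also, $E_{l,n}$ converges locally uniformly to the corresponding solution $E_l$ of the limiting equation.

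We next bound the derivatives at zero. For $1\le m\le R_n$, Cauchy's estimate with radius $\min(m,\rho_n/2)$ gives
$$|E_{l,n}^{(m)}(0)|\le\{C\max(1,m/\rho_n)\}^m.$$
For $m>R_n$, Cramer's rule and (8) give $|E_{l,n}^{(m)}(0)|\le e^{CR_n}\le e^{Cm}$. Since $\sqrt{R_n}/\rho_n\to0$, there is $\varepsilon_n\to0$ such that, for all $m\ge1$,
$$|E_{l,n}^{(m)}(0)|\le(C+\varepsilon_n\sqrt m)^m.$$
The growth bound on $k_z$ implies that its Taylor coefficients satisfy $|k_{z,m}|\le(C/\sqrt m)^m$. Dominated convergence therefore yields
$$(\Gamma_n)_{zl}:=\sum_mk_{z,m}E_{l,n}^{(m)}(0)\ \longrightarrow\ \Gamma_{zl}:=\sum_mk_{z,m}E_l^{(m)}(0).$$

*Step 4: the limit has full rank.* The $E_l$ span the functions $\zeta^pe^{\xi\zeta}$, where $\xi$ ranges over the $\xi_i$ and $p$ is less than its multiplicity. For such a function the last sum equals $k_z^{(p)}(\xi)$. Up to a change of basis, $\Gamma$ is thus the Hermite interpolation matrix of $(k_z)$ at $j$ real nodes. Add $r-j$ further nodes. The resulting square matrix is invertible by admissibility, so $\Gamma$ has rank $j$.

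Finally,
$$M(t)_{zi}=\sum_mk_{z,m}G_i^{(m)}(t),\qquad G_i(t_n+\zeta)=\sum_lG_i^{(l)}(t_n)E_{l,n}(\zeta).$$
Each minor of $M(t_n)$ therefore equals $H_j(t_n)$ times the corresponding minor of $\Gamma_n$. One of them has modulus at least $ce^{-CR_n}$, and $|t_n|\le4R_n$. Since $R_n=o(nS_n)$, this contradicts the choice of the examples. ∎

## Appendix C. Completeness of exponential-family and generic designs

**Proof of Theorem 4.1.** Because (2) integrates to one, $\kappa$ is bounded. Let $\Pi$ be the probability measure proportional to $\kappa\,d\mathbb P_U$, and write $k_z(u)=\prod_lk^{(l)}_{z_l}(u_l)$. Then
$$K_ag(z)=\frac{\int k_z\,e^{t^\top u}\,g\,d\Pi}{\int k_z\,e^{t^\top u}\,d\Pi},\qquad t=\eta(a).\tag{9}$$
It suffices to prove the following claim, and then take $\nu_i=g_i\Pi$.

*Claim.* Let $\nu_1,\dots,\nu_j$ be finite signed measures on $[-1,1]^q$, with $j\le r$. For Lebesgue-almost every $t$, each $v$ with $\sum_iv_i\int k_ze^{t^\top u}d\nu_i=0$ for all $z$ satisfies $\sum_iv_i\nu_i=0$.

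For $q=1$, pass to a basis of the span of the $\nu_i$. Its Laplace transforms are linearly independent, so after rescaling (6) holds for some $\Lambda$. Lemma B.1 gives an entire minor that is not identically zero. Its real zeros form a null set.

For $q>1$, write $u=(u_1,u')$, and split $t$ and $z$ in the same way. Let $\nu_i^m$ be the $u'$-marginal of $u_1^m\nu_i$. Fix $t'$ for which the induction hypothesis holds for all the tuples $(\nu_i^m)_i$, $m\ge0$.

Apply the case $q=1$ to the $u_1$-marginals of $k_{z'}(u')e^{t'^\top u'}\nu_i$. For almost every $t_1$ and every $z'$, the $v$-combination of these marginals vanishes. Integrating $u_1^m$ and using the induction hypothesis gives $\sum_iv_i\nu_i^m=0$ for every $m$. Hence $\sum_iv_i\nu_i=0$. Fubini's theorem completes the proof of the claim. ∎

**Proof of Theorem 4.2.** Let $(\psi^m)_{m\ge1}$ be nonzero bounded $L$-tuples that are dense in $L^1(\mathbb P_U)^L$. A bounded tuple $g$ is linearly independent exactly when
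$$\mathsf d_m(g):=\det\Big[\int\psi_z^mg_i\,d\mathbb P_U\Big]\ne0\quad\text{for some }m.$$
Put $J_{p,g}(a)=\det\big[\int g_i\,p_z(a\mid\cdot)\,d\mathbb P_U\big]$.

Let $\mathcal C_{m,l}$ be the set of designs for which some $g$, bounded by one, has $|\mathsf d_m(g)|\ge1/l$ and $\operatorname{Leb}\{J_{p,g}=0\}\ge1/l$. This set is closed. Indeed, along a convergent sequence of designs the witnesses have a weak-$*$ convergent subsequence. The determinants then converge pointwise, and the limit superior of their zero sets has measure at least $1/l$. Every design outside all the $\mathcal C_{m,l}$ is $L$-complete.

It remains to show that such designs are dense. Given $p$, average it over a fine finite partition of the confounder space, mix it with the uniform design, and apply the Weierstrass theorem. This gives an approximation $\bar p_z(a,u)$ that is bounded below by a positive constant, polynomial in $a$ and simple in $u$. For small $\varepsilon$, set
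$$\tilde p_z(a\mid u)=\frac1{N(u)}\Big\{\bar p_z(a,u)+\varepsilon\sum_{m\ge1}\frac{2^{-m}\,\psi_z^m(u)}{\|\psi^m\|_\infty\,(a+m)}\Big\},$$
where the normalizer $N(u)$ is uniformly close to one.

For linearly independent $g$, choose $m$ with $\mathsf d_m(g/N)\ne0$. Then $J_{\tilde p,g}$ extends meromorphically to $\mathbb C$ with a pole of order $L$ at $-m$. It therefore has only finitely many zeros in $[0,1]$. ∎

## Appendix D. From projected error to causal error

Define the Hilbert seminorm $\|g\|_*^2=\int|K_ag|_a^2\,d\mathbb P_A(a)$. By (3) and Jensen's inequality,
$$\mathcal R(h)^2=\int|K_a\Delta_a|_a^2\,d\mathbb P_A,\qquad \mathcal E(h)^2\le\int\|\Delta_a\|_*^2\,d\mathbb P_A.\tag{10}$$
Constants below may depend on the model and on $B$, but not on $h$ or $\epsilon$.

**Proof of Theorem 5.1.** Let $h_n\in\mathcal H_{D,B}$ satisfy $\mathcal R(h_n)\to0$. Along a subsequence, the latent features $g_n$ converge weak-$*$ to some $g$. Since $\mathbb P_{U\mid A,Z}\ll\mathbb P_U$, dominated convergence gives $\|g_{n,i}-g_i\|_*\to0$ for each $i$. The heads are bounded, so replacing $g_n$ by $g$ changes both integrals in (10) by $o(1)$.

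Along a further subsequence, $K_a(\theta_n(a)^\top g-\mu_a)\to0$ for almost every $a$. Hence $K_a\mu_a\in K_a\operatorname{span}g$. By (P), $K_a$ is injective on the finite-dimensional space $\operatorname{span}(\beta,g)$. Therefore $\theta_n(a)^\top g\to\mu_a$ for almost every $a$, and dominated convergence gives $\mathcal E(h_n)\to0$ along the subsequence. Since every sequence has such a subsequence, $\omega(\epsilon)\to0$. ∎

**Lemma D.1.** Assume the design of Theorem 5.2(2). Put $\Psi(\Lambda)=C\Lambda\log\Lambda$, or $\Psi(\Lambda)=C\Lambda$ in the polynomial case. For each $p_0>0$, the constant $C$ can be chosen so that the following holds.

Let $j\le r$ and $\Lambda\ge2$. Let $\Phi_1,\dots,\Phi_j$ be bounded by a fixed constant, with $\|v^\top\Phi\|_*\ge e^{-\Lambda}|v|$ for all $v$. Then, on a set of doses of probability at least $1-p_0$,
$$|K_a(v^\top\Phi)|_a\ge e^{-\Psi(\Lambda)}|v|\quad\text{for all }v.$$

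**Proof.** Let $\|f\|_\infty\le1$, and put $\delta=\max_{|t|\le1}|\int e^{tu}f\,d\Pi|$. The $m$th moment of $f\Pi$ has modulus at most $\min(1,m!\,\delta)\le(m!\,\delta)^{1/3}$. For real $t$ and $m\ge1$, the Taylor coefficients of $u\mapsto k_z(u)e^{tu}$ are at most $e^{t^2}(C/\sqrt m)^m$. By (9),
$$|K_af(z)|\le\min\big(1,\ Ce^{2\eta(a)^2}\delta^{1/3}\big).$$
Use $\min(1,x)^2\le x^\gamma$ with $\gamma>0$ small enough that $\mathbb E e^{2\gamma\eta(A)^2}<\infty$. This gives $\|f\|_*\le C\delta^c$.

After rescaling, the measures $\Phi_i\Pi$ thus satisfy (6) with $C\Lambda$ in place of $\Lambda$. Lemma B.1 gives a minor $J$ with $\max_{|t|\le R}|J|\ge e^{-C\Lambda}$ and $2\le R\le C\Lambda$. We also have $|J(t)|\le Ce^{r|t|}$.

Choose $T$ and $\varepsilon_0>0$ so that each of the following events has probability at most $p_0/3$:

- $|\eta(A)|>T$;
- $\min_z\mathbb P(z\mid A)<\varepsilon_0$;
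- $\eta(A)\in E$, for any given set $E$ of Lebesgue measure below $\varepsilon_0$.

Suppose $|J|\le x$ on a set $E\subset[-T,T]$ of measure at least $\varepsilon_0$. Let $P$ be the Taylor polynomial of $J$ of degree $N=\lceil C'\Lambda\rceil$, with $C'$ large. Then $|J-P|\le(C/N)^N$ on $[-T,T]$, and $|J-P|\le(CR/N)^N$ on $|t|\le R$.

The set $E$ contains points $t_0<\dots<t_N$ with $|t_i-t_l|\ge|i-l|\varepsilon_0/(2N)$. Lagrange interpolation at these points gives
$$\max_{|t|\le R}|P|\le\{4e(R+T)/\varepsilon_0\}^N\sup_E|P|.$$
Combining these bounds,
$$e^{-C\Lambda}\le(CR)^Nx+2(CR/N)^N,$$
where $C$ does not depend on $C'$. For large $C'$, the last term is at most half the left side. Hence $x\ge e^{-C''\Lambda\log R}$.

Outside an event of probability $p_0$, we therefore have $|\eta(a)|\le T$, $\min_z\mathbb P(z\mid a)\ge\varepsilon_0$ and $|J(\eta(a))|\ge\frac12e^{-C''\Lambda\log R}$. On $[-T,T]$, the entries of $M$ and the denominators in (9) are bounded. The smallest singular value of $M$ is thus at least $c|J|$, and the lemma follows. ∎

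**Proof of Theorem 5.2.** Let $h\in\mathcal H_{d,B}$ satisfy $\mathcal R(h)\le\epsilon$. Choose an orthogonal matrix $O$ such that the components of $\Phi=O(\beta,g)$ are $*$-orthogonal, with norms $s_1\ge\dots\ge s_{2d}$. Then $\Delta_a=\vartheta(a)^\top\Phi$, where $\vartheta=O(-\theta_0,\theta)$ is bounded.

*Step 1: a lower bound on the coefficients.* There are $p_0,c>0$ such that
$$\int_S|\vartheta_{\le j}|^2\,d\mathbb P_A\ge c\quad\text{whenever }j\ge d+1\text{ and }\mathbb P_A(S)\ge1-p_0.\tag{11}$$
Indeed, by a dimension count, the span of the first $j$ rows of $O$ contains a unit vector $(x,0)$ with $x\in\mathbb R^d$. Hence $|\vartheta_{\le j}|\ge|x^\top\theta_0|$. Now use that $\theta_0$ is bounded and has a nonsingular second-moment matrix.

*Step 2: $s_{d+1}$ is small.* Suppose first that $U$ is finite. For a subspace $F$ with $\dim F\le2d$, let $\sigma_F(a)$ be the least singular value of $K_a$ on $F\subset L^2(\mathbb P_U)$. It is continuous in $F$ and positive almost everywhere. Compactness of the Grassmannians and the reverse Fatou lemma give $c>0$ with $\mathbb P\{\sigma_F(A)<c\}\le p_0$ for every $F$.

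Take $F=\operatorname{span}\Phi$. On a set of probability at least $1-p_0$,
$$|K_a\Delta_a|_a\ge c\|\Delta_a\|_*\ge c\,s_{d+1}|\vartheta_{\le d+1}(a)|.$$
By (11), $s_{d+1}\le\delta:=C\epsilon$.

In parts 2 and 3, define $\Lambda_{l+1}=2\Psi(\Lambda_l)$, and choose $\Lambda_0$ so that $\Lambda_d=\log(1/\epsilon)$. Then
$$\Lambda_0\asymp\frac{\log(1/\epsilon)}{(\log\log(1/\epsilon))^d}\ \text{ in part 2},\qquad \Lambda_0\asymp\log(1/\epsilon)\ \text{ in part 3}.$$
We claim that $s_{d+1}<\delta:=e^{-\Lambda_0}$ for small $\epsilon$.

Otherwise at most $d-1$ of the $s_i$ are below $\delta$. One of the $d$ intervals $[e^{-\Lambda_{l+1}},e^{-\Lambda_l})$, $0\le l<d$, then contains none of them. Let $j\ge d+1$ be the number of $s_i$ that are at least $e^{-\Lambda_l}$. The remaining $s_i$ are below $e^{-\Lambda_{l+1}}$, so
$$\int|K_a(\vartheta_{\le j}(a)^\top\Phi_{\le j})|_a^2\,d\mathbb P_A\le C(\epsilon^2+e^{-2\Lambda_{l+1}})\le Ce^{-4\Psi(\Lambda_l)}.$$
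Lemma D.1 gives a set $S$ with $\mathbb P_A(S)\ge1-p_0$ and $\int_S|\vartheta_{\le j}|^2\,d\mathbb P_A\le Ce^{-2\Psi(\Lambda_0)}$. For small $\epsilon$ this contradicts (11).

*Step 3: all doses.* By $2d$-completeness, $\|\cdot\|_*$ is a norm on $\operatorname{span}\beta$. Write $g=Q\beta+g^\perp$, where $g^\perp$ is $*$-orthogonal to $\beta$. The matrix $Q$ is bounded.

Since $s_{d+1}\le\delta$, a dimension count gives, for each $i$, a unit vector $(x,y)\in\mathbb R^d\times\mathbb R$ with $\|x^\top\beta+yg_i\|_*\le\delta$. For small $\delta$ this forces $|y|\ge c$. Hence $\|g_i^\perp\|_*\le C\delta$.

Now $\Delta_a=\gamma(a)^\top\beta+\theta(a)^\top g^\perp$, where $\gamma=Q^\top\theta-\theta_0$ is bounded. Since $\epsilon\le C\delta$, (10) gives $\int\sigma^2|\gamma|^2\,d\mathbb P_A\le C\delta^2$. For every $x\in(0,1)$, it follows that
$$\mathcal E(h)^2\le C\int|\gamma|^2\,d\mathbb P_A+C\delta^2\le C\delta^2/x^2+C\,\mathbb P\{\sigma(A)\le x\}.$$
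Take $x$ to be a small constant in part 1, and $x=\delta^{2/(\alpha+2)}$ in parts 2 and 3. ∎

## Appendix E. Lower bound for a logistic proxy

The construction matches moments to imitate the periodic example of Section 4 with a bounded confounder.

**Proof of Theorem 5.3.** The design has the form (2), with $\eta(a)=a$, $k_z(u)=e^{zu}$ and $\kappa(u)=e^{-u^2/2}/(1+e^u)$. Put
$$G_0(t)=\int e^{tu}\,d\Pi(u),\qquad \tilde G(t)=G_0(t)\cos2\pi t.$$
Then $\tilde G^{(m)}(0)=\operatorname{Re}\int(u+2\pi i)^m\,d\Pi$ has modulus at most $8^m$.

For $N\ge1$, choose $g_N$ such that $g_N\kappa$ is a polynomial of degree at most $N$ and
$$\int u^mg_N\,d\Pi=\tilde G^{(m)}(0),\qquad 0\le m\le N.$$
Expand $g_N\kappa$ in Legendre polynomials. The $l$th polynomial is at most $C^l$ on $|s|\le8$, so $\|g_N\|_\infty\le C_1^N$ for some $C_1\ge2$. The Laplace transform $G_N$ of $g_N\Pi$ therefore satisfies
$$|G_N(t)-\tilde G(t)|\le(C|t|)^{N+1}e^{8|t|}/N!.\tag{12}$$

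Set $\tau=C_1^{-N}/4$ and $g=\tau g_N$, and define
$$\mu_a^0=\frac18,\qquad \mu_a^1(u)=\frac{1+g(u)}{8(1+\tau\cos2\pi a)}.$$
Both have rank one, uniformly Lipschitz heads, and modulus at most $1/4$. Their bridge features are $1$ and $1+2g(w)-\mathbb E[g(U)]$, which are bounded by $2$. Generate outcomes by (4), with $\lambda=\mathbb P_U$ and $\varrho(u,w)=2\cdot\mathbf 1\{w\ne u\}$.

By (9), $K_ag(z)=\tau G_N(a+z)/G_0(a+z)$. Also $\cos2\pi(a+z)=\cos2\pi a$ and $G_0(t)\ge e^{-|t|}$. So (12) and the Gaussian moments of $A$ give
$$\int|K_a(\mu_a^1-\mu_a^0)|_a^2\,d\mathbb P_A\le\frac{C^N}{N!^2}\,\mathbb E\big[|A+Z|^{2N+2}e^{18|A+Z|}\big]\le\frac{C^N}{N!}.\tag{13}$$
By (5),
$$\mathbb E[Y\mid A=a,Z=z,W]=K_a\mu_a(z)\,\frac{d\lambda}{d\mathbb P_{W\mid a,z}}(W),$$
and the derivative is at most $2$. Both conditional means thus lie in $[-1/2,1/2]$. The $\chi^2$-divergence between the two observed laws is therefore at most a constant times the bound in (13).

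The population response under $\mu^0$ is constant. Under $\mu^1$ it is
$$\frac{1+\mathbb E[g(U)]}{8(1+\tau\cos2\pi a)},$$
whose $L^2(\mathbb P_A)$ distance from every constant is at least $c\tau$.

Take $N=\lceil3\log n/\log\log n\rceil$. Then $nC^N/N!\to0$, so the two $n$-sample laws converge to each other in total variation. On the other hand, $c\tau\ge2n^{-C/\log\log n}$. Le Cam's two-point argument gives the first assertion.

Under $P_0$ we have $d=1$, $\beta=1$ and $\sigma\equiv1$, so Theorem 5.2(2) applies. The bridge for $\mu^1$ then has squared projected error at most $C^N/N!$ and causal error at least $cC_1^{-N}$. Taking $N=\lceil3\log(1/\epsilon)/\log\log(1/\epsilon)\rceil$ gives the lower bound on $\omega$. ∎
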